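# Optimal Gap Penalties for Local Alignment of Sequences with Rare Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

For homology search without gaps, the best substitution matrix is the log-odds matrix. We determine the best parameters for search with gaps in a pair hidden Markov model with independent letters, geometric gap lengths, a fixed positive substitution law, and an indel rate $\delta$ tending to zero. Parameters are ranked by the exponential rate of the $p$-value of an average long homologous pair. Discriminative training with a logistic link reduces to this criterion when homologs are rare and sequences are long.

Among all matrices and all length-dependent gap costs, the optimal matrix is log-odds to leading order. The optimal cost of a gap is its log-odds cost minus $\log(1/\pi)$, where $\pi$ is the probability that the most likely position of the gap is the true one. We give $\pi$ in closed form for the Jukes–Cantor model and compute, to first order in $\delta$, the loss caused by other gap costs. We also exhibit a joint limit of weak similarity and rare indels in which log-odds parameters retain a vanishing fraction of the information about homology, while an explicit affine scheme retains almost all of it.

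**Keywords and phrases** Sequence alignment, Gap penalty, Discriminative learning, Large deviations

## 1 Introduction

A database search needs a substitution matrix and gap penalties. If gaps are forbidden, theory dictates the matrix: log-odds scores make homologs as significant as possible [1, 16]. If gaps are allowed, the parameters are either tuned on benchmarks or read off a probabilistic model, in which case a gap costs minus the logarithm of its frequency [8, 9]. The second recipe is exact for the Forward score, which sums over alignments. The Smith–Waterman score takes a maximum instead, and the argument does not apply to it.

Ciach et al. [4] pointed out that parameters which describe alignments need not classify sequences well. Their method, DiscrimAlign, learns the parameters $\theta$ from labeled pairs through the model

$$\mathbb P(Y=1\mid A,B)=\big(1+e^{-\alpha-S_\theta(A,B)}\big)^{-1},\tag{1}$$

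where $S_\theta$ is the optimal alignment score. Their work raises three questions. Which parameters does discrimination select? Are they better than the descriptive ones? How accurately must they be estimated?

**Our contribution.** We answer these questions for long sequences from a pair hidden Markov model, to first order in the indel rate $\delta$ and with the substitution law fixed. If gaps of a given type occur with frequency $\delta\nu_d$, their optimal cost is

$$c_d^*=\log\frac1{\delta\nu_d}-\log\frac1{\pi_d},\tag{2}$$

where $\pi_d<1$ is the probability of placing such a gap exactly (Theorem 9 and Corollary 10). An alignment that puts a gap at its best position also stands for the nearby positions that the data cannot exclude. The second term of (2) refunds this uncertainty.

The competitors include every substitution matrix and every nonnegative gap cost function, so the optimum is global. The correction does not vanish with $\delta$, and it grows without bound as similarity weakens. Theorem 12 shows that, when similarity and indel rate tend to zero at suitable relative speeds, ignoring it forfeits almost all of the information.

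## 2 Related work

The optimality of log-odds scores without gaps is due to Karlin and Altschul [16, 1]. Meng et al. [19] studied it as a question of statistical power. Gap penalties have been examined through parametric alignment [25], numerical optimization of search performance [14], and benchmarks. Reese and Pearson [22] found that the most effective opening penalty decreases with evolutionary distance. Hwa, Lässig and Drasdo [12, 6] derived criteria for choosing parameters from a nonrigorous scaling theory. Holmes and Durbin [11] analyzed the misplacement of gaps as a source of alignment errors.

Rigorous work has concentrated on unrelated sequences: the transition between logarithmic and linear growth of the score [2], and the exponent of its tail [10, 3]. Mott and Tribe [20] and Siegmund and Yakir [24] approximated $p$-values for large gap costs. The latter is the closest earlier work. There, each gap contributes a constant of the same kind as $\pi_d$, and our Lemma 8 is a counterpart of that calculation. We add the behavior of the score on homologs, the optimization, and a converse valid for all parameters. To our knowledge, neither (2) nor its optimality has been established before.

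Several of our tools are borrowed. We use Owen's limit of imbalanced logistic regression [21], McMillan's proof of the Kraft inequality [18], Schwartz's testing argument from Bayesian consistency [23], and Chan's division of alignments into pieces with a fixed number of columns [3]. Our expansion of the information rate resembles those for the deletion channel [15].

## 3 Methods

### 3.1 Alignment scores and the model of homology

An alignment is a path $\omega$ in $\mathbb Z^2$ with two kinds of steps. A *column* is a step $(1,1)$, and it pairs $A_i$ with $B_j$ when it ends at $(i,j)$. A *gap of type* $d\neq0$ is a step $(d,0)$ for $d>0$ or $(0,|d|)$ for $d<0$.

A *scheme* $\theta=(s,c)$ consists of a real matrix $s$ over a finite alphabet $\Sigma$ and of costs $c_d\ge0$. The score of a path is $\theta(\omega)=s(\omega)-c(\omega)$, where $s(\omega)$ sums over its columns and $c(\omega)$ over its gaps. Let $G_\theta(i,j)$ be the best score of a path from $(0,0)$ to $(i,j)$. Let $S_\theta$ be the best score of any path within the two sequences, including the empty path. For *affine* costs $c_d=u+v|d|$ with $u,v\ge0$, this is the Smith–Waterman score.

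Under the null law $P_0$, all letters are independent with a positive law $p$. We write $P_0(A,B)$ for the product of their probabilities. Let $q\ne p\otimes p$ be a positive law on $\Sigma^2$ with both marginals $p$, and put

$$s_0=\log\frac{q}{p\otimes p},\qquad H=\sum_{a,b}q(a,b)s_0(a,b),\qquad \nu_d=\tfrac12(1-r)r^{|d|-1},$$

where $0<r<1$. Logarithms are natural.

For a path $\omega$, let $P_\omega$ be the law under which its columns have law $q$ and the remaining letters have law $p$, all independently. Thus $dP_\omega/dP_0=e^{s_0(\omega)}$. To generate a homologous pair, with law $P_1$, draw a *true path* $\omega^*$ of $n$ independent steps and then draw the letters from $P_{\omega^*}$. Each step is a column with probability $1-\delta$ and a gap of type $d$ with probability $\delta\nu_d$.

The *log-odds scheme* $\theta_{\rm LO}$ has $s=s_0+\log(1-\delta)$ and $c_d=\log(1/(\delta\nu_d))$.

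▶ **Definition 1.** *Let*

$$\lambda(\theta)=\sup\{t\ge0: E_0e^{tG_\theta(i,j)}\le1\text{ for all }i,j\},\qquad \gamma(\theta)=\limsup_{n\to\infty}\frac{E_1S_\theta}{n}.$$

*The significance rate of $\theta$ is $R(\theta)=\lambda(\theta)\gamma(\theta)$, with $R=0$ if $s\le0$. A scheme is admissible if $\lambda(\theta)\ge1$. The information rate is $I=\limsup_n n^{-1}E_1\log\big(P_1(A,B)/P_0(A,B)\big)$.*

The number $\lambda$ is the usual tail exponent of local alignment statistics [3, 10]. Thus $R$ is the normalized score per step, and an average homologous pair has a $p$-value of about $e^{-Rn}$. This is Altschul's criterion [1], applied to gapped alignment. The rate $I$ is the mean Forward score per step.

Since $R(\theta)=\gamma(\lambda(\theta)\theta)$, maximizing $R$ is the same as maximizing $\gamma$ over admissible schemes.

▶ **Lemma 2.** *Let $\theta$ be admissible.*

*(a) For any law $P'$ on pairs of finite sequences,*
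$$E'S_\theta\le E'\log\frac{P'(A,B)}{P_0(A,B)}+O\big(\log(2+E'|A|+E'|B|)\big).$$
*In particular, $\gamma(\theta)\le I\le H$.*

*(b) The upper limit defining $\gamma(\theta)$ is a limit.*

*(c) Let $\mathcal E_x$ be finitely many disjoint events, with $\mathcal E_x$ determined by the first $i_x$ letters of $A$ and the first $j_x$ letters of $B$. Then $\sum_xE_0[e^{G_\theta(i_x,j_x)};\mathcal E_x]\le1$.*

Part (c) is a Kraft inequality for pairs of sequences. All proofs not given in the text are in the Appendix.

### 3.2 What discriminative learning optimizes

In a database search, almost all pairs are negative. In that setting, model (1) leads to the criterion of Definition 1.

▶ **Proposition 3.** *Let all training sequences have length $n^2$. Negative pairs have law $P_0$. Positive pairs, which form a fraction $\rho$, are homologous pairs with $n$ steps, extended by independent letters (or truncated) to that length. Let $\Theta$ be a compact set of affine schemes that contains an admissible scheme and on which $\lambda$ is bounded away from zero.*

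*Maximize the expected log-likelihood of (1) over $\alpha\in\mathbb R$ and $\theta\in\Theta$. As $\rho\to0$ and then $n\to\infty$, every limit point of the maximizers $\theta$ is admissible and maximizes $\gamma$ among the admissible schemes in $\Theta$.*

The intercept normalizes the positive class, and the null term then acts as a barrier that enforces admissibility.

### 3.3 The position of a single gap

▶ **Definition 4.** *Fix a type $d$. For $t\in\mathbb Z$, let $\omega_t$ be the doubly infinite path whose only gap has type $d$ and starts at $(t,t)$. Under $P_{\omega_0}$, let $W_t=s_0(\omega_t)-s_0(\omega_0)$, with common columns cancelled. Define*

$$\pi_d=E\,\frac{\max_te^{W_t}}{\sum_te^{W_t}},\qquad m_d=E\max_tW_t,\qquad z_d=E\log\sum_te^{W_t},$$

*and $\kappa_d=\log\pi_d+z_d-m_d$.*

The ratio in $\pi_d$ is the largest posterior probability of a gap position. Hence $\pi_d$ is the chance that the most likely position is correct. Jensen's inequality gives $\kappa_d\ge0$.

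For a law $q'$ on $\Sigma^2$, let $P^{q'}_\omega$ denote $P_\omega$ with $q'$ in place of $q$.

▶ **Lemma 5.** *(a) If $\omega$ and $\omega'$ have no common column, then $E_\omega e^{s_0(\omega')}=1$.*

*(b) There is $a>0$ such that the following holds under $P_\omega^{q'}$, for $(s,q')$ near $(s_0,q)$ and $x\ge0$. The $s$-score of $L$ columns of $\omega$ is at least $aL-x$. The $s$-score of $L$ columns of another path, none of them in $\omega$, is at most $-aL+x$. Each statement fails with probability at most $e^{-a(L+x)}$.*

*(c) The numbers $m_d$, $z_d$ and $\log\pi_d$ are bounded in $d$. Suppose that Definition 4 is applied to $(s,q')$, with $t$ restricted to an interval containing $[-T,T]$. Then the three numbers change by $o(1)$, uniformly in $d$, as $T\to\infty$ and $(s,q')\to(s_0,q)$.*

*(d) Let $\bar s=\log(q'/p\otimes p)$. Consider finite paths with common endpoints and one gap of type $d$, placed at $L$ consecutive positions. As $L\to\infty$ and $q'\to q$, we have $E_0\max_te^{\bar s(\omega_t)}=(\pi_d+o(1))L$ uniformly in $d$.*

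### 3.4 Schemes that are close to optimal

In this subsection $p$, $q$ and $r$ are fixed, $\delta\to0$, and schemes may depend on $\delta$. For a matrix $s$, put

$$\mu(s)=-\log E_0e^{s(A_1,B_1)},\qquad q_s=(p\otimes p)\,e^{s+\mu(s)},\qquad K(s)=\mathrm{KL}(q\,\|\,q_s).$$

The mean of $s$ under $q$ is $H-K(s)-\mu(s)$.

We call a family of schemes *competitive* if it is admissible and $\gamma\ge H-\delta^{0.95}$. The log-odds scheme is admissible and has $\gamma\ge H-O(\delta\log(1/\delta))$, so only competitive families matter.

▶ **Lemma 6.** *For a competitive family:*

*(a) for every fixed $\beta>1$ and all small $\delta$, we have $\sum_de^{-\beta c_d}\le\delta^{0.8}$;*

*(b) $s\to s_0$.*

For (a), we add random insertions to the homologs. If gaps were cheap, the score would fall less than the information does, contradicting Lemma 2. This lemma reduces the global optimization to a local one.

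▶ **Lemma 7.** *If $s\to s_0$ and $\sum_d\nu_dc_d<\infty$, then*

$$\gamma(\theta)\ge(1-\delta)\big(H-K(s)-\mu(s)\big)-\delta\sum_d\nu_d(c_d-m_d)+o(\delta).\tag{3}$$

*Equality holds if, in addition, $c_d\le1.3\log(1/\delta)+\log(1/\nu_d)$ for all $d$, and $\sum_de^{-\beta c_d}=O(\delta^{0.8})$ for every $\beta>1$. Moreover,*

$$I=(1-\delta)H-\delta-\delta\sum_d\nu_d\Big(\log\frac1{\delta\nu_d}-z_d\Big)+o(\delta).\tag{4}$$

In other words, shifting the true gaps is the only way to improve on the true path to first order.

▶ **Lemma 8.** *(a) A competitive family satisfies*
$$\mu(s)\ge(1-o(1))\sum_{0<|d|\le\log(1/\delta)}\pi_de^{-c_d}-o(\delta).$$

*(b) Let $s=s_0-\mu$ and $\sum_de^{-c_d}=O(\delta)$. If $\mu\ge\sum_d\pi_de^{-c_d}+\eta\delta$ for a fixed $\eta>0$, then $\theta$ is admissible for small $\delta$.*

Thus a gap contributes $\pi_de^{-c_d}$ to the tail of the null score, rather than $e^{-c_d}$.

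## 4 Results

### 4.1 The optimal scheme

Let $c_d^*$ be given by (2), and put $\kappa=\sum_d\nu_d\kappa_d$ and $\varphi(x)=e^{-x}-1+x$.

▶ **Theorem 9.** *Fix $p$, $q$ and $r$, and let $\delta\to0$.*

*(a) Every competitive family satisfies, for each fixed $M$,*
$$\gamma(\theta)\le I-\kappa\delta-(1-\delta)K(s)-\delta\sum_d\nu_d\min\{\varphi(c_d-c_d^*),M\}+o(\delta).$$

*(b) Let $(x_d)$ be a fixed sequence with $\sum_d\nu_d\varphi(x_d)<\infty$. For a suitable $\mu=\delta\sum_d\nu_de^{-x_d}+o(\delta)$, the scheme with $s=s_0-\mu$ and $c_d=c_d^*+x_d$ is admissible, and*
$$\gamma(\theta)=I-\kappa\delta-\delta\sum_d\nu_d\varphi(x_d)+o(\delta).$$

**Proof.** By (4) and the definition of $\kappa_d$,

$$I-\kappa\delta=(1-\delta)H-\delta-\delta\sum_d\nu_d(c_d^*-m_d)+o(\delta).$$

With $x_d=c_d-c_d^*$, the right side of (3) therefore equals

$$I-\kappa\delta-(1-\delta)K(s)-\Big[(1-\delta)\mu(s)-\delta+\delta\sum_d\nu_dx_d\Big]+o(\delta).\tag{5}$$

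Note also that $\pi_de^{-c_d}=\delta\nu_de^{-x_d}$.

(a) Lower each cost to $\bar c_d=\min\{c_d,\,1.3\log(1/\delta)+\log(1/\nu_d)\}$, which can only increase $\gamma$. By Lemma 6, the equality case of Lemma 7 applies to the lowered scheme. Hence $\gamma(\theta)$ is at most (5), with $\bar x_d=\bar c_d-c_d^*$ in place of $x_d$.

For $|d|>\log(1/\delta)$, use $\bar x_d\ge-c_d^*$. The sums of $\nu_d$ and of $\nu_dc_d^*$ over these types are $o(1)$.

Apply Lemma 8(a) to the original scheme. If a cost was lowered, then $e^{-\bar x_d}\le\delta^{0.3}$, so replacing $x_d$ by $\bar x_d$ in that bound costs $o(\delta)$. The bracket in (5) is therefore at least

$$\delta\sum_{0<|d|\le\log(1/\delta)}\nu_d\big(e^{-y}e^{-\bar x_d}-1+\bar x_d\big)-o(\delta)$$

for some $y\to0$. The expression in parentheses equals $\varphi(\bar x_d+y)-y$. The function $\min\{\varphi,M\}$ is uniformly continuous, and it eventually equals $M$ at every lowered cost. This proves (a).

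(b) Take $\mu=\delta(\sum_d\nu_de^{-x_d}+\eta)$ and let $\eta\to0$ slowly. Lemma 8(b) gives admissibility, and (3) and (5) give the lower bound. Part (a) with $M\to\infty$ gives the upper bound. ◀

For affine costs, define

$$\Psi(u,v)=\sum_d\nu_d\,\varphi\big(u+v|d|-\log(\pi_d/\nu_d)\big).$$

This function is strictly convex and coercive on $v>0$, and it tends to infinity as $v\to0$. It therefore has a unique minimizer $(u^*,v^*)$.

▶ **Corollary 10.** *Fix $p$, $q$ and $r$, and let $\delta\to0$.*

*(a) The supremum of $R$ over all schemes is $I-\kappa\delta+o(\delta)$. An admissible family whose $\gamma$ reaches this value has $s=s_0+o(\sqrt\delta)$ and $c_d=c_d^*+o(1)$ for every $d$.*

*(b) The supremum over affine schemes is $I-(\kappa+\Psi(u^*,v^*))\delta+o(\delta)$. An admissible affine family whose $\gamma$ reaches it has $s=s_0+o(\sqrt\delta)$ and $c_d=\log(1/\delta)+u^*+v^*|d|+o(1)$ for every $d$.*

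*(c) The log-odds scheme is strictly suboptimal:*
$$R(\theta_{\rm LO})\le I-\kappa\delta-\delta\sum_d\nu_d(\pi_d-1-\log\pi_d)+o(\delta).$$

Proposition 3 transfers (b) to the parameters learned from (1), provided that $\Theta$ contains the affine scheme that Theorem 9(b) gives for $(u^*,v^*)$.

### 4.2 Case study: DNA and distant homologs

▶ **Proposition 11.** *(a) In the Jukes–Cantor model on $k$ letters, with a fraction $f\in(1/k,1)$ of identical columns,*
$$\pi_d=\pi=\frac{(kf-1)^2}{k(k-1)f}\qquad\text{for every }d.$$

*(b) For any fixed $p$, as $H\to0$ we have $\pi_d/(2H)\to1$ and $\kappa_d\to\gamma_E-\frac12\approx0.077$, uniformly in $d$. Here $\gamma_E$ is Euler's constant.*

In the Jukes–Cantor model, the optimal costs (2) are exactly affine. The extension penalty keeps its log-odds value, and the opening penalty drops by $\log(1/\pi)$. Table 1 lists values for DNA.

**Table 1** Corrections for DNA in the limit $\delta\to0$, with costs and losses in nats.

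| Identity $f$ | 0.90 | 0.75 | 0.60 | 0.50 | 0.40 |
|---|---|---|---|---|---|
| $\pi$ | 0.626 | 0.444 | 0.272 | 0.167 | 0.075 |
| Reduction of the opening penalty | 0.47 | 0.81 | 1.30 | 1.79 | 2.59 |
| Loss per indel in Corollary 10(c) | 0.09 | 0.26 | 0.57 | 0.96 | 1.67 |

For distant homologs, with $\delta\to0$ before $H\to0$, the optimal cost approaches $\log(2H/(\delta\nu_d))$. It is governed by the amount of information between consecutive indels. The best Smith–Waterman score then trails the Forward score by only $\gamma_E-\frac12$ nats per indel, whereas the loss of the log-odds scheme grows at least like $\log(1/H)$.

### 4.3 A regime in which log-odds parameters fail

The next result allows $q$ and $\delta$ to vary together.

▶ **Theorem 12.** *Fix $p$ and $r$. There are constants $C_1,C_2$ with the following properties.*

*(a) If $C_2\delta\le H\le1/C_2$, the affine scheme $\tilde\theta$ with $s=s_0-C_1\delta$ and $c_d=\log(H/(\delta\nu_d))$ is admissible, and*
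$$R(\tilde\theta)\ge H-\delta\log(H/\delta)-C_2\delta.$$

*(b) If $\delta\to0$, $H/\delta\to\infty$ and $H/\delta=o(\log(1/\delta))$, then*
$$R(\tilde\theta)/I\to1\qquad\text{and}\qquad R(\theta_{\rm LO})/I\to0.$$

In the regime of (b), the stretch between two indels carries many nats of information, but too few to pay the log-odds cost of a gap.

## 5 Discussion

When indels are rare, the gain from discriminative training comes, to first order, from the gap penalties. This supports the expectation in [4] that learned matrices resemble log-odds matrices. It also suggests that a learned penalty should not be read as an estimate of the indel frequency without the correction (2). The direction of the correction is consistent with the empirical trend in [22].

Theorem 9 quantifies the accuracy that estimation needs. An error $x$ in the gap costs loses $\varphi(x)$ nats per indel, so a penalty that is too low is worse than one that is too high by the same amount. An error in the matrix loses at least about $K(s)$ per column. Near the optimum, a matrix error of order $\sqrt\delta$ is thus comparable to a gap cost error of order one.

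Our results are asymptotic, assume independent letters, and have not been tested on biological data. The converse is proved for fixed $q$; in the joint limit of Theorem 12 we prove only that $R(\tilde\theta)/I\to1$. The optimum at a fixed indel rate, the next-order correction to the matrix, and training with balanced classes remain open.

## A Proofs

The letters $C$ and $a$ denote large and small positive constants that may change between occurrences. Under $P_\omega^{q'}$, a *unit* is a column of $\omega$ or a letter outside its columns. Units are independent.

We use the bounded differences inequality [17]. If changing one of $N$ independent variables changes $F$ by at most $b$, then

$$Ee^{t(F-EF)}\le e^{t^2Nb^2/8},\qquad P(F-EF\ge x)\le e^{-2x^2/(Nb^2)}.$$

**Proof of Lemma 2.** (a) For sequences of lengths $i$ and $j$, a sum over subrectangles gives

$$E_0e^{S_\theta}\le(i+1)^2(j+1)^2.\tag{6}$$

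Conditionally on the lengths, apply $E'X\le\mathrm{KL}(P'\|P_0)+\log E_0e^X$. Removing the conditioning adds the entropy of the lengths, which is at most logarithmic in their means. Finally, revealing $\omega^*$ increases the mean log-likelihood ratio to $(1-\delta)Hn$, so $I\le H$.

(b) Since gap costs are nonnegative,

$$S(A'A'',B'B'')\le S(A',B')+S(A',B'')+S(A'',B')+S(A'',B'').\tag{7}$$

Split the sequences at a point of the true path. The two cross pairs have the null law, so their mean scores are $O(\log n)$ by (6). Thus $E_1S_\theta$ is subadditive in $n$ up to a logarithmic error, and the limit exists.

(c) For a word $x_1\dots x_N$, require $\mathcal E_{x_1}$ at the origin, then $\mathcal E_{x_2}$ for the sequences shifted by $(i_{x_1},j_{x_1})$, and so on. Different words give disjoint events, and the $N$ stages use independent letters. Concatenating paths bounds the $N$-th power of the sum in (c) by

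$$\sum_{i,j\le CN}E_0e^{G_\theta(i,j)}\le(CN+1)^2.$$

Let $N\to\infty$. ◀

**Proof of Proposition 3.** Put $\alpha=\log\rho+y$. Divide the expected log-likelihood by $\rho$ and subtract $\log\rho$. As $\rho\to0$, the result converges locally uniformly to $y+E_1S_\theta-e^yE_0e^{S_\theta}$. All these functions are concave in $y$. Hence limit points of the maximizers maximize

$$J_n(\theta)=E_1S_\theta-\log E_0e^{S_\theta}.$$

By (7), and (6) applied to a fixed multiple of $\theta$, the extension of the positive pairs changes $E_1S_\theta$ by $O(\log n)$, uniformly on $\Theta$. Truncation is exponentially unlikely. So $J_n(\theta')/n\to\gamma(\theta')$ for every admissible $\theta'\in\Theta$.

Suppose that maximizers $\theta_n$ converge to $\theta$ along a subsequence. If $\theta$ is not admissible, then $E_0e^{G_{\theta_n}(i,j)}\ge1+a$ for some fixed $(i,j)$ and large $n$. Concatenating such blocks gives $\log E_0e^{S_{\theta_n}}\ge an^2$. Then $J_n(\theta_n)/n\to-\infty$, a contradiction.

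For the unextended pairs, $E_1S_\theta/n$ is Lipschitz in $\theta$, uniformly in $n$. Since $\log E_0e^{S}\ge0$, we obtain $\gamma(\theta)\ge\gamma(\theta')$. ◀

**Proof of Lemma 5.** View columns as edges between letters. The columns of two paths form a forest. Indeed, on a cycle both paths would define increasing bijections between the same two sets, and these must coincide.

(a) We have $E_\omega e^{s_0(\omega')}=E_0e^{s_0(\omega)+s_0(\omega')}$. Remove the leaves one at a time, using $\sum_bp(b)e^{s_0(a,b)}=1$ and the same identity in $a$.

(b) A column of $\omega$ has mean score close to $H>0$. Any other column consists of two independent letters, so its mean score is close to $-\mathrm{KL}(p\otimes p\,\|\,q)<0$. Each sum depends on at most $2L$ units, and each unit affects at most two terms. Apply bounded differences.

(c) By (b), $P(W_t\ge-a|t|+x)\le2e^{-a(|t|+x)}$, uniformly in $d$. This bounds $m_d$ and $z_d$, and Jensen's inequality gives $\pi_d\ge e^{-z_d}$. It also makes the effect of $|t|>T$ uniformly small. For fixed $T$, only $O(T)$ letters are involved, which gives uniform continuity in $(s,q')$.

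(d) A change of measure gives

$$E_0\max_te^{\bar s(\omega_t)}=\sum_tE^{q'}_{\omega_t}\frac{\max_ue^{\bar s(\omega_u)}}{\sum_ue^{\bar s(\omega_u)}}.$$

Each term is at most one, and (c) applies to the terms far from both ends. ◀

**Proof of Lemma 6.** (a) Let $D$ be a nonempty finite set of positive types with costs at most $x$. Put

$$k=\lceil\delta^{-0.9}\rceil,\qquad M=k|D|,\qquad b=\lceil C\log M\rceil.$$

Divide the true columns into cells of $b$ columns, and group the cells into $N$ complete blocks of $k+1$ cells. In each block, independently, choose $(t,d)$ uniformly from $\{1,\dots,k\}\times D$. Insert $d$ new letters with law $p$ into $A$ after cell $t$. Call the choices $X$, the new sequence $A'$, and the new true path $\omega'$.

Each insertion lowers $S_\theta$ by at most $x$, because a path can absorb it with one more gap of type $d$. If the insertion falls inside an existing gap, place the new gap next to that one.

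The choices can be decoded block by block. Given $\omega^*$ and the earlier choices, accept a candidate $(t,d)$ if all its $k+1$ cells have positive $s_0$-score. A false candidate has a cell that pairs letters of $B$ with wrong letters of $A'$, and this cell shares no column with $\omega'$. By Lemma 5(b), decoding fails with probability at most $3Me^{-ab}\le1/M$. By Fano's inequality, the conditional entropy of each choice is at most $2$.

Given $\omega^*$, the mutual information between $X$ and $(A',B)$ is therefore at least $N(\log M-2)$. The mean log-likelihood ratio of $(A',B)$ equals the mean of $s_0(\omega')$ minus this information. Lemma 2(a), applied conditionally on $\omega^*$, yields

$$E_1S_\theta-xEN\le Hn-(\log M-2)EN+O(\log n).$$

Now $EN/n\to(1-\delta)/((k+1)b)$ and $\gamma\ge H-\delta^{0.95}$. Hence

$$\log M-2-x\le C\delta^{0.05}\log M.$$

Negative types are treated in the same way. So, for every fixed $\eta>0$ and small $\delta$,

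$$\#\{d:c_d\le x\}\le C\delta^{0.9}e^{(1+\eta)x}\qquad\text{for all }x\ge0.$$

Taking $\eta<\beta-1$ and summing over $x$ proves (a). In particular,

$$c_d\ge0.7\log(1/\delta)\qquad\text{for all }d.\tag{8}$$

(b) Admissibility at $(1,1)$ gives $\mu(s)\ge0$ and $s\le C_0$, where $C_0$ depends only on $p$. If the claim fails, then for some $\eta>0$, along a subsequence, either $\mu(s)\ge\eta$ or $\|q_s-q\|_\infty\ge2\eta$. Decrease $\eta$ so that $q$ is at distance at least $2\eta$ from every product law.

Fix a large $b$ and then a small $\zeta<H/2$. Condition on a true path with at most $2\delta n$ gaps and with $|A|,|B|\le2n$. Such paths have probability tending to one as $n\to\infty$.

Divide the true columns into cells of $b$ columns. Call a cell *typical* if the empirical law of its letter pairs is within $\eta$ of $q$. Let $\mathcal T$ be the event that at least $n/(2b)$ cells are typical and $s_0(\omega^*)\le(H+\zeta)n$. Then $P_{\omega^*}(\mathcal T)\to1$.

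A path with score at least $(H-\zeta)n$ has at least $Hn/(2C_0)$ columns and cost at most $2C_0n$. Let $\Omega$ be the set of paths with these two properties. A change of measure and Markov's inequality give

$$P_{\omega^*}\big(\mathcal T,\ S_\theta\ge(H-\zeta)n\big)\le e^{2\zeta n}\sum_{\omega\in\Omega}e^{-c(\omega)}\,e^{-\mu(s)Hn/(2C_0)}\,P_\omega^{q_s}(\mathcal T).\tag{9}$$

A path is specified by its start, its number of columns, and the gaps before, between and after its columns. By (a) with $\beta=1+\zeta$,

$$\sum_{\omega\in\Omega}e^{-c(\omega)}\le e^{2C_0\zeta n}(2n+1)^3(1-\delta^{0.8})^{-(2n+1)}.\tag{10}$$

If $\mu(s)\ge\eta$, then (9) tends to zero once $\zeta$ and $\delta$ are small.

Suppose instead that $\|q_s-q\|_\infty\ge2\eta$, and fix $\omega\in\Omega$. Call a cell *pure* if it contains no true gap and, in each sequence, its letters either lie in one gap-free run of $\omega$ or avoid all such runs. By (8), $\omega$ has $O(n/\log(1/\delta))$ gaps. So at most $n/(20b)$ cells are impure when $\delta$ is small.

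Under $P_\omega^{q_s}$, the letter pairs of a pure cell all have the same law, which is either $q_s$ or a product law. Each pair depends on at most two others. For large $b$, Chebyshev's inequality shows that a pure cell is typical with probability at most $1/4$.

The expected number of typical cells is thus at most $0.3n/b$. This number depends on at most $4n$ units, each affecting at most two cells. Hence $P_\omega^{q_s}(\mathcal T)\le e^{-n/(200b^2)}$, and (9) again tends to zero for small $\zeta$ and $\delta$.

Since $S_\theta\le C_0|A|$, both cases give $\gamma\le H-\zeta$, a contradiction. ◀

**Proof of Lemma 7.** *Lower bounds.* The mean score of the true path per step is

$$(1-\delta)\big(H-K(s)-\mu(s)\big)-\delta\sum_d\nu_dc_d.$$

Fix $T$. Gaps with no other gap within $2T+1$ steps can be shifted independently by up to $T$ positions. They form a fraction $1-o(1)$ of all gaps. Choosing the best shifts and using Lemma 5(c) gives (3).

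The likelihood ratio $P_1(A,B)/P_0(A,B)$ is the sum of $e^{\theta_{\rm LO}(\omega)}$ over the global paths with $n$ steps. Keeping only the shifted true paths gives the lower bound in (4).

*Decomposition.* Let $\beta>1$ be a constant close to one, chosen below. For (4), use $\theta_{\rm LO}$ and $\beta=1$.

For an interval $J$ of true steps, let $\omega^*_J$ be the corresponding part of the true path. An *excursion* over $J$ is a path with the same endpoints as $\omega_J^*$ and no true column. It is *simple* if both it and $\omega_J^*$ have exactly one gap. A simple excursion shifts that gap by some $t$, and its gain is $W_t$ computed with the matrix $s$. Put

$$V_J=\sum_{\omega\text{ nonsimple excursion over }J}e^{\beta(\theta(\omega)-\theta(\omega_J^*))}.$$

Cut a global path at the columns that it shares with $\omega^*$. Its score is at most

$$\theta(\omega^*)+\sum_{\text{true gaps}}\max_tW_t+\sum_J\log(1+V_J),$$

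where $t$ ranges over the shifts allowed by the adjacent gap-free runs. A path is determined by its excursions. So the log-likelihood ratio obeys the same bound, with $\log\sum_te^{W_t}$ in place of the maximum.

By Lemma 5(c), it remains to handle the free ends of local paths and to prove

$$\sum_{L\ge1}E\log(1+V_{[1,L]})=o(\delta).\tag{11}$$

Let $J$ have $L$ steps, and let $L'$ be its number of columns plus its total gap length. Every excursion over $J$ has at most $L'$ columns. Put

$$w=\sum_de^{-\beta c_d}=O(\delta^{0.8}),\qquad\varepsilon=\beta-1+\|s-s_0\|_\infty+w.$$

The sum of $e^{-\beta c(\omega)}$ over excursions with $j$ gaps is at most $\binom{L'+j}{j}w^j$. By Lemma 5(a),

$$E\Big[\sum_{\omega\text{ excursion}}e^{\beta\theta(\omega)}\,\Big|\,\omega^*\Big]\le Ce^{C\varepsilon L'}.\tag{12}$$

The identity $E_{\omega^*}e^{s_0(\omega)-s_0(\omega_J^*)}=1$ gives

$$E[V_J\mid\omega^*]\le Ce^{C\varepsilon L'+\beta c(\omega_J^*)}.\tag{13}$$

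If $J$ contains at most one true gap, every nonsimple excursion has at least two gaps. In that case the right side of (13) may be multiplied by $(L'+2)^2w^2$.

*Long intervals.* We have

$$\log(1+V_J)\le e^{-LH/4}\sum_{\omega\text{ excursion}}e^{\beta\theta(\omega)}+\big(LH/4-\beta\theta(\omega_J^*)\big)_+.$$

For small $\varepsilon$ and $\delta$, we have $Ee^{C\varepsilon L'}\le e^{LH/8}$. By (12), the first term has mean at most $Ce^{-LH/8}$.

The score $\theta(\omega_J^*)$ is a sum of $L$ independent steps. Fix a small $t>0$. The upper bound on the costs gives $\delta\sum_d\nu_de^{t\beta c_d}\to0$, so $Ee^{-t\beta\theta(\omega_J^*)}\le e^{-tHL/2}$. Since $x_+\le e^{tx}/t$, we obtain

$$E\log(1+V_J)\le Ce^{-aL},\tag{14}$$

with $a$ independent of $\beta$ near one. Intervals longer than $\ell=(2/a)\log(1/\delta)$ thus contribute $O(\delta^2)$ to (11).

*Short intervals.* Now fix $\beta\le1.05$ so close to one that $e^{C\varepsilon\ell}\le\delta^{-0.01}$ for small $\delta$. For $L\le\ell$, use (13) and the conditional Jensen inequality. There are three cases.

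- If $J$ has no true gap, the contribution is $O(\ell^2\delta^{1.59})$.
- The probability that $J$ has exactly one true gap, of type $d$, is at most $\ell\delta\nu_d$. In that case $E[V_J\mid\omega^*]\le C\ell^2\delta^{0.2}e^{C|d|}$. Use $\log(1+x)\le x^\tau/\tau$, with $\tau>0$ so small that $\sum_d\nu_de^{C\tau|d|}<\infty$. The contribution is $O(\ell^3\delta^{1+0.2\tau})$.
- The probability of two or more true gaps is at most $(\ell\delta)^2$. Here $\log(1+E[V_J\mid\omega^*])\le C(L'+c(\omega_J^*))$, whose mean given the gap positions is $O(\ell^2)$. The contribution is $O(\ell^4\delta^2)$.

Summing over $L\le\ell$ proves (11).

*Free ends.* A local path may have a piece before its first true column and a piece after its last, or it may have no true column at all. Such a piece lies in the rectangle of a prefix or suffix $J$ of the true path. Allowing free endpoints multiplies (12) by at most $(L'+1)^4$, which preserves (14). Summing over prefixes and suffixes adds only $O(1)$ to $E_1S_\theta$. ◀

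**Proof of Lemma 8.** (a) Put $D=\lfloor\log(1/\delta)\rfloor$, $b=D^2$ and $L=D^3$. For $|d|\le D$, including $d=0$, let

$$Y_d=\sum_{L-D-b<j\le L-D}s_0(A_{j+d},B_j).$$

Let $\mathcal E_d$ be the event that $Y_d$ is the only positive one of these sums. These events are disjoint and depend on the first $L$ letters of each sequence.

For $d\neq0$, consider the paths $\omega_t$ from the origin that have $L$ columns and one gap of type $d$ after $t\le L-b-2D$ columns. They share their endpoint and contain all the columns of $Y_d$. For $d=0$, take the gap-free path with $L$ columns.

By Lemmas 6(b) and 5(b), $\mathcal E_d$ fails under each corresponding law $P_{\omega_t}^{q_s}$ with probability at most $e_0=(2D+1)e^{-ab}$. This is smaller than every power of $\delta$. With $\bar s=s+\mu(s)$ and $d\ne0$, Lemma 5(d) gives

$$E_0\big[\max_te^{\bar s(\omega_t)};\mathcal E_d\big]\ge E_0\max_te^{\bar s(\omega_t)}-Le_0=(1-o(1))L\pi_d.$$

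Lemma 2(c) now implies

$$e^{\mu(s)L}\ge1-e_0+(1-o(1))L\sum_{0<|d|\le D}\pi_de^{-c_d}.$$

The last term tends to zero by (8). Taking logarithms proves (a).

(b) Fix $L$. A *piece* is a path from the origin with exactly $L$ columns whose last step is a column. Let

$$Z=\sum_{i,j}E_0\max_{\text{pieces }\omega\text{ ending at }(i,j)}e^{\theta(\omega)}.$$

Define $Z'$ in the same way for paths with fewer than $L$ columns. It is finite because $w=\sum_de^{-c_d}<1$.

Cut each path after every $L$-th column and sum over the cut points. Independence gives

$$\sum_{i,j}E_0e^{G_\theta(i,j)}\le Z'\sum_{k\ge0}Z^k.$$

If $Z<1$, this sum is finite. Since $E_0e^{G_\theta(ki,kj)}\ge(E_0e^{G_\theta(i,j)})^k$, the scheme is then admissible.

Separate the pieces with zero, one, and at least two gaps. By Lemma 5(d), for a large fixed $L$ and any prescribed $\eta'>0$,

$$Z\le e^{-\mu L}\Big(1+L\sum_d(\pi_d+\eta')e^{-c_d}+O(L^2w^2)\Big).$$

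Choose $\eta'$ so that $\eta'w\le\eta\delta/2$. Then $Z<1$ for small $\delta$. ◀

**Proof of Corollary 10.** (a) Theorem 9 gives the value of the supremum. It also forces $K(s)=o(\delta)$ and $c_d-c_d^*\to0$. The upper bound of Lemma 7, applied to the lowered costs, gives $\mu(s)=O(\delta\log(1/\delta))$. By Pinsker's inequality, $s=s_0+o(\sqrt\delta)$.

(b) Theorem 9(b) attains the stated value. For a family that does at least as well, Theorem 9(a) with a large $M$ shows that $c_1-\log(1/\delta)$ and $c_2-\log(1/\delta)$ are bounded. Along a subsequence, $c_d-\log(1/\delta)\to u+v|d|$ with $v\ge0$. Fatou's lemma and $M\to\infty$ bound the additional loss below by $\Psi(u,v)\delta-o(\delta)$, where $\Psi(u,0)=\infty$. So $(u,v)=(u^*,v^*)$ and $K(s)=o(\delta)$. Conclude as in (a).

(c) For $\theta_{\rm LO}$, the sum of $E_0e^{\theta(\omega)}$ over paths from the origin to $(i,j)$ is the probability that an unstopped true path visits $(i,j)$. Hence $\lambda\ge1$. For $t\ge1$, Jensen's inequality gives

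$$E_0e^{tG(1,1)}\ge(1-\delta)^te^{(t-1)H},$$

so

$$1\le\lambda(\theta_{\rm LO})\le1+O(\delta/H)\qquad\text{when }\delta/H\to0.\tag{15}$$

The normalized scheme $\lambda\theta_{\rm LO}$ is competitive, and its costs satisfy $c_d-c_d^*\to\log(1/\pi_d)$. Apply Theorem 9(a). ◀

**Proof of Proposition 11.** (a) The expectation in Lemma 5(d), with $q'=q$, also equals $\sum_tP_{\omega_t}(t\text{ is the first maximizer})$. Dividing by $L$ shows that $\pi_d$ is the probability that $0$ is the first maximizer of $W$.

Identify $\Sigma$ with $\mathbb Z_k$. Under $P_0$, the letter differences along the edges of the forest $\omega_{-T}\cup\omega_T$ are independent. They stay independent under $P_{\omega_0}$, whose density is a product of functions of these differences.

Up to scale, each half of $W$ is therefore an independent walk. It steps up with probability $u=(1-f)/k$, down with probability $v=f(1-1/k)$, and otherwise stays put. It never becomes positive with probability $1-u/v$. It is negative at all positive times with probability $v-u=f-1/k$. The product of these two probabilities is the stated value.

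(b) Take any sequence of pairs $(q,d)$ with $H\to0$. Put $\psi=q/(p\otimes p)-1$. Then $\psi=O(\sqrt H)$, $s_0=\psi+O(H)$, and $\psi$ has zero row and column means.

Each step of $W$ away from zero is the difference of two column scores. Their means differ by $-(2+o(1))H$, and each has variance $(2+o(1))H$. Two distinct columns cannot meet the same two units, since this would create a cycle. Their $\psi$-values are therefore uncorrelated, and their scores have covariance $O(H^{3/2})$.

The dependency graph has bounded degree, so the central limit theorem of [13] applies. Bounded differences give subgaussian increments, and hence tightness. Thus

$$W_{\lfloor\tau/(2H)\rfloor}\Rightarrow X_\tau=\sqrt2\,\mathcal B_\tau-|\tau|,$$

where $\mathcal B$ is a two-sided Brownian motion.

Divide $\mathbb Z$ into cells of $\lceil1/(2H)\rceil$ positions. Color the dependency graph and apply the maximal Hoeffding inequality to each color. This shows that the oscillation of $W$ on a cell is uniformly subgaussian. Together with the drift, it shows that the maximum on cell $j$ exceeds $x-a|j|$ with probability at most $Ce^{-a(x+|j|)}$, for $x\ge0$. Consequently

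$$\xi=\frac{\max_te^{W_t}}{2H\sum_te^{W_t}}\Rightarrow\frac{\sup e^{X}}{\int e^{X}}.$$

The same bounds give exponential tails for $(-\log\xi)_+$. Also, $\xi$ is at most the exponential of the oscillation on the maximizing cell. Summing over cells with the Cauchy–Schwarz inequality bounds $E\xi^2$. Hence $E\xi$ and $E\log\xi$ converge.

By [5], $E[\sup e^X/\int e^X]$ is Pickands' constant for Brownian motion, which equals $1$. This gives $\pi_d/(2H)\to1$.

The suprema of the two halves of $X$ are independent standard exponentials, so $E\sup X=3/2$. By [7], the integral of $e^X$ over a half-line is the reciprocal of a standard exponential. With independent standard exponentials $\mathsf e_1,\mathsf e_2$,

$$E\log\int e^X=E\log(\mathsf e_1+\mathsf e_2)-2E\log\mathsf e_1=1+\gamma_E.$$

Therefore $\kappa_d=\log E\xi-E\log\xi\to\gamma_E-1/2$. ◀

**Proof of Theorem 12.** For small $H$, Pinsker's inequality gives $\|s_0\|_\infty\le C\sqrt H$. Put $L=\lceil1/H\rceil$.

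(a) We bound $Z$ from the proof of Lemma 8(b). Fix a sequence of $k\ge1$ gap types, and let $F$ be the maximum of $s_0(\omega)$ over the pieces with these types.

Each of the $k+1$ runs lies in a fixed stretch of $L$ columns on a fixed diagonal. By Doob's inequality, the largest interval sum on such a stretch has mean at most $C$. Hence $E_0F\le C(k+1)$.

The variable $F$ depends on at most $2L(k+1)$ letters, each with effect $O(\sqrt H)$. Bounded differences give $E_0e^F\le C_3^k$ for a constant $C_3$. Since $\sum_de^{-c_d}=\delta/H$,

$$Z\le e^{-C_1\delta L}\sum_{k\ge0}(C_3\delta/H)^k<1$$

when $C_1=3C_3$ and $H/\delta\ge2C_3$. So $\tilde\theta$ is admissible. The mean score of the true path gives the stated bound.

(b) Part (a) and $R(\tilde\theta)\le I\le H$ give $R(\tilde\theta)\sim I\sim H$. By (15), it remains to show that $\gamma(\theta_{\rm LO})=o(H)$.

Condition on $\omega^*$, and let $\hat s(\omega)$ be $s_0(\omega)$ minus its conditional mean. Let $O(\omega)$ be the number of true columns in $\omega$. Other columns have negative mean score, so

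$$\theta_{\rm LO}(\omega)\le\big[\hat s(\omega)-\tfrac12c(\omega)\big]+\big[H\,O(\omega)-\tfrac12c(\omega)\big].\tag{16}$$

*The first bracket.* Cut paths after every $L$-th column. The *skeleton* of a path records its start, its number of columns, and the sequence of gap types in each part. For a skeleton with $g$ gaps, let $F$ be the maximum of $\hat s$ over its paths.

Parts without gaps contribute mean zero. For the other parts, the argument in (a) applies after splitting each diagonal stretch into three classes of independent terms. Thus $EF\le Cg$. Bounded differences give

$$Ee^{tF}\le\exp\big(Ctg+Ct^2H(|A|+|B|)\big).$$

For fixed $t>0$, we have $\sum_de^{-tc_d/2}\le C_t\delta^{t/2}$. There are at most $H|A|+1$ parts. Sum $Ee^{t(F-c/2)}$ over skeletons and apply Jensen's inequality. After averaging over $\omega^*$, the mean supremum of the first bracket is at most

$$\big(Ct+C_t\delta^{t/2}\big)Hn+O(\log n).$$

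*The second bracket.* Fix $M$, and divide the true path into stretches of $N=\lceil M/\delta\rceil$ steps. Let $O_i$ be the largest number of true columns of stretch $i$ on a single diagonal.

If $\omega$ uses true columns of a stretch on two diagonals, it has a gap between them. Hence $O(\omega)\le\sum_iO_i+Ng$, where $g$ is the number of gaps of $\omega$. By assumption, $HN\le\frac12\log(1/\delta)\le c_d/2$ eventually. The second bracket is then at most $H\sum_iO_i$.

The diagonal of the true path performs a lazy symmetric random walk. Fourier inversion bounds its return probability after $j$ steps by $C(1+\delta j)^{-1/2}$. Thus $EO_i^2\le CN^2/\sqrt M$, and the mean supremum of the second bracket is at most $CM^{-1/4}H(n+N)$.

Divide (16) by $Hn$ and let $n\to\infty$. Then let $\delta\to0$, and finally $t\to0$ and $M\to\infty$. This gives $\gamma(\theta_{\rm LO})/H\to0$. ◀
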